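\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{An Information-Theoretic Characterization of the Moments of the Generalization Gap of Empirical Risk Minimization and the Gibbs Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information measures bound the moments of the generalization error from above, but on a given learning problem such bounds can be arbitrarily loose. We give a bound that is tight on every problem for regularized empirical risk minimization (ERM) and for the Gibbs algorithm at any temperature. It is a rate--distortion information density of the output given a supersample, integrated over resolutions. For every non-negative training loss, data distribution, sample size and $m\geq1$, the $L^m$ norm of the gap between test and training loss equals, up to universal constant factors, the $L^m$ norm of this quantity plus that of an explicit Rademacher sum. When the expected risks are finite, the expected generalization error is characterized by the information term alone. For losses in $[0,1]$, all $L^m$ norms of the generalization error are characterized up to constant factors and an additive term of order $\sqrt{m/n}$. For ERM we also obtain upper and lower tail bounds that match up to constants and a square root in the probability.
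\end{abstract}

\section{Introduction}
The generalization error of a learning algorithm is a random variable, and its mean says little about a single run. Aminian, Toni and Rodrigues~\cite{ATR} proposed to study its distribution through its moments. They bounded all moments by the power information between the training set and the hypothesis, and the second moment by the mutual information. Their work leaves a basic question. Is there an information measure that \emph{determines} these moments, on the problem at hand, for standard algorithms?

Most of the literature concerns upper bounds. Bounds on the mean use mutual information~\cite{RZ,XR} or conditional mutual information (CMI) given a supersample~\cite{SZ}. Single-draw bounds use R\'enyi divergences or information densities~\cite{EGI,HD}. The geometry of the hypothesis class enters through chaining~\cite{AB,AAV,CR,LX} or lossy compression~\cite{SGRS}.

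Two-sided results for a given algorithm are scarcer. Russo and Zou~\cite{RZ} showed that entropy characterizes the second moment when one selects the largest of several independent Gaussian variables of equal variance. For the mean, characterizations are known for the Gibbs algorithm~\cite{ABTRW} and for interpolating algorithms under the zero-one loss~\cite{HMRD,WM}.

A separate line of work characterizes expected suprema of Gaussian and Bernoulli processes~\cite{Tal,BL}. Its recent information-theoretic versions express the largest \emph{expectation} over all couplings with a prescribed output law as a rate--distortion integral; see Liu~\cite{Liu} for Gaussian processes, Liu and Zadik~\cite{LZ} for Bernoulli processes, and also~\cite{Zad,PZ,HWW}. These are the results closest to ours in technique.

In this paper we answer the question above for regularized ERM and the Gibbs algorithm. We know of no earlier two-sided information-theoretic characterization of their higher moments that holds for general losses and data distributions. The contributions are the following.
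\begin{enumerate}
\item For every algorithm, we bound all moments of the test--training gap in terms of an integrated information density (Theorem~\ref{th:upper}).
\item For regularized ERM and the Gibbs algorithm, evaluated with their training loss, we show that this information term plus an explicit Rademacher term characterizes every moment of the gap (Theorem~\ref{th:main}). The constants are universal. No boundedness, subgaussianity, convexity or capacity condition is needed.
\item For the same algorithms, when the expected risks are finite, the information term alone characterizes the expected generalization error (Theorem~\ref{th:mean}).
\item For regularized ERM, we determine the single-draw tail of the gap up to constants and a square root in the probability (Theorem~\ref{th:tail}).
\end{enumerate}

Three tools are adapted from earlier work. The upper bounds combine PAC-Bayesian chaining~\cite{AB} with Talagrand's coordinatewise truncation of chains~\cite{Tal}. The lower bounds use Zadik's idea of integrating an estimation error over noise levels~\cite{Zad}, with the Cauchy noise of~\cite{LZ}. In particular, the zero-temperature case of Lemma~\ref{lem:cauchy} is a form of the Bernoulli theorem and is not claimed as new. We prove the lemma in full because we need it at positive temperature.

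We write $\|X\|_m=(\E|X|^m)^{1/m}$ for random variables, $|a|_1$ and $|a|_2$ for vector norms, and $x_\pm=\max(\pm x,0)$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ if also $B\lesssim A$. Both sides may be infinite.

\section{Problem Formulation}
Let $\mu$ be a distribution on $\mathcal Z$, let $\mathcal W$ be a hypothesis class, and let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a loss. Spaces are standard Borel and functions are measurable. An algorithm is a Markov kernel $P_{W|S}$, where $S\sim\mu^{\otimes n}$. Write
\[
L_P(w)=\E_{Z\sim\mu}\ell(w,Z),\quad L_E(w,s)=\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
The generalization error is $\gen=L_P(W)-L_E(W,S)$.

We use the supersample construction of~\cite{SZ}. Let $\tilde Z=(Z_i^+,Z_i^-)_{i\leq n}$ consist of $2n$ independent draws from $\mu$, and let $\eps\in\{\pm1\}^n$ be uniform and independent of $\tilde Z$. The training set is $S=(Z_i^{\eps_i})_i$ and the test set is $S'=(Z_i^{-\eps_i})_i$. Define
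\[
\Delta_i(w)=\frac{\ell(w,Z_i^-)-\ell(w,Z_i^+)}{n}.
\]
The \emph{generalization gap} is
\begin{equation}
G=L_E(W,S')-L_E(W,S)=\langle\eps,\Delta(W)\rangle .
\end{equation}
It satisfies $\E[G\,|\,W,S]=\gen$. With fresh uniform signs $\eps'$, let
\begin{equation}
R=\langle\eps',\Delta(W)\rangle .
\end{equation}
This is the gap of the same hypothesis on an unrelated split of the supersample.

We consider two families of algorithms, each with a \emph{temperature} $T$:
\begin{itemize}
\item \emph{Regularized ERM} ($T=0$). The output minimizes $L_E(w,S)+r(w)$ over $\mathcal W$, for a fixed function $r:\mathcal W\to\mathbb R$. Minimizers are assumed to exist. Ties may be broken in any data-dependent or random way, so every algorithm that always attains zero training loss is included.
\item \emph{The Gibbs algorithm} ($T=2/\beta$). For a fixed prior $\rho$ and $\beta>0$, the output has law proportional to $e^{-\beta L_E(w,S)}\rho(dw)$.
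\end{itemize}

Let $\nu=P_{W|\tilde Z}$. We use the following information measures:
\begin{itemize}
\item The conditional information density
\[
\iota=\log\frac{dP_{W|S}}{d\nu}(W),
\]
whose mean is the CMI $I(W;\eps|\tilde Z)$.
\item The information of $w$ at resolution $\tau>0$,
\begin{align}
j_\tau(w)&=-\log\E_{V\sim\nu}\,e^{-d_\tau(\Delta(w)-\Delta(V))}\nonumber\\
&=\min_Q\big\{D_{KL}(Q\|\nu)\nonumber\\
&\qquad\qquad+\E_{V\sim Q}\,d_\tau(\Delta(w)-\Delta(V))\big\},\label{eq:j}
\end{align}
where $d_\tau(a)=\sum_i\min(1,a_i^2/\tau^2)$. This is a version of the tilted information of lossy source coding~\cite{KV}. It measures the cost of describing $\Delta(w)$ to accuracy $\tau$ when any coordinate may be skipped at unit cost.
\item The integrated information
\begin{equation}
J_T(w)=\int_T^\infty j_\tau(w)\,d\tau ,
\end{equation}
and its variant $J_T^\circ(w)=\int_T^\infty(j_\tau(w)-1)_+\,d\tau$.
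\end{itemize}
We abbreviate $J_T=J_T(W)$ and $J_T^\circ=J_T^\circ(W)$. Given $\tilde Z$, the laws of $J_T$, $J_T^\circ$ and $R$ involve the algorithm only through $\nu$. They do not refer to the joint law of $W$ and $\eps$.

\section{Characterizing Moments of Generalization Error}
We start with an upper bound that requires no structure.

\begin{theorem}\label{th:upper}
For every algorithm, every $T\geq0$ and every real $m\geq1$,
\begin{equation}
\|G\|_m\leq C\big(\|J_T\|_m+\|R\|_m\big)+T\|\iota_+\|_m .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
For losses in $[0,1]$, discarding all geometry recovers the bound of~\cite{ATR}. Indeed, $j_\tau\leq4/(n\tau^2)$ and $\|R\|_m\lesssim\sqrt{m/n}$, so optimizing $T$ gives $\|G\|_m\lesssim\sqrt{(m+\|\iota_+\|_m)/n}$. For $t>1$, let $q=t/(t-1)$ and let $D_t$ be the R\'enyi divergence of order $t$ between $P_{W,S}$ and $P_W\otimes P_S$. Write $\iota=\log\frac{dP_{W|S}}{dP_W}-\log\frac{d\nu}{dP_W}$. Markov's inequality, applied to each term, gives $\|\iota_+\|_m\leq D_t+qm$. Hence
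\[
\|\gen\|_m\lesssim\sqrt{\frac{qm+D_t}{n}}\leq\sqrt{\frac{qm}{n}}\,\big(1+I_P^{(t)}\big)^{\frac1{tm}},
\]
where $I_P^{(t)}=e^{(t-1)D_t}-1$ is the power information. Up to the constant, the right side is the bound of~\cite[Theorem~2]{ATR}.
\end{remark}

Our main result is that, for the two families above, the last term in Theorem~\ref{th:upper} can be dropped and the inequality can be reversed.

\begin{theorem}\label{th:main}
Let the algorithm be regularized ERM or a Gibbs algorithm, and let $T$ be its temperature. For every real $m\geq1$,
\begin{equation}\label{eq:main}
\|G\|_m\asymp\|J_T\|_m+\|R\|_m .
\end{equation}
The same holds conditionally on $\tilde Z$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constants do not depend on $m$, $n$, $\mu$, $\ell$, $\mathcal W$, $r$, $\rho$ or $\beta$. For these algorithms, no valid bound on $\|G\|_m$ can therefore improve on \eqref{eq:main} by more than a constant factor on any problem. This includes bounds derived from stability, uniform convergence or sample compression.

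Some condition on the algorithm is necessary. An algorithm that ignores its data has $G$ distributed as $R$, although $J_0$ may be large. The proof uses optimality to show that the gap of the selected hypothesis controls the gaps of the other hypotheses that the algorithm is likely to select.

\begin{corollary}\label{cor:bounded}
If, in addition, $\ell$ takes values in $[0,1]$, then for every $m\geq1$,
\[
\|\gen\|_m+\sqrt{m/n}\asymp\|J_T\|_m+\sqrt{m/n}.
\]
\end{corollary}
\begin{proof}
Given $(W,S)$, the difference $G-\gen$ is a centered average of $n$ independent bounded variables. Hoeffding's inequality gives $\|G-\gen\|_m\lesssim\sqrt{m/n}$, and likewise $\|R\|_m\lesssim\sqrt{m/n}$.
\end{proof}

For the mean, no additive term is needed, so fast rates are captured as well.

\begin{theorem}\label{th:mean}
In the setting of Theorem~\ref{th:main}, suppose that $\E L_P(W)$ and $\E L_E(W,S)$ are finite. Then
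\begin{equation}
\E[\gen]\asymp\E[J_T].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

At $T=0$, this amounts to the distributional Bernoulli theorem~\cite{LZ} together with the observation that ERM is an optimal coupling of $\nu$ and $\eps$. Since $\tau j_\tau\leq J_0$, it gives $\E j_\tau(W)\lesssim\E[\gen]/\tau$ for every $\tau$. Thus a minimizer can generalize only if its loss differences are compressible in the sense of~\eqref{eq:j}.

\section{From Moments to High Probability Bounds}
Markov's inequality and Theorem~\ref{th:main} show that, with probability at least $1-\delta$,
\[
|G|\lesssim\|J_T\|_m+\|R\|_m,\qquad m=\max\{1,\log(1/\delta)\}.
\]
Moments can be dominated by events much rarer than $\delta$, so this conversion need not be tight. For ERM, the lemmas behind the moment bounds compare the tails directly.

\begin{theorem}\label{th:tail}
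Let $\Theta=J_0^\circ+|R|$. For every algorithm and every $x>0$,
\begin{equation}\label{eq:tailup}
\Prob(|G|>Cx)\leq C\,\Prob(\Theta>x)^{1/2}.
\end{equation}
For regularized ERM, also
\begin{equation}\label{eq:taillow}
\Prob(\Theta>Cx)\leq C\,\Prob(G>x).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Let $q_X(\delta)$ be the least $x\geq0$ with $\Prob(X>x)\leq\delta$. For regularized ERM, the best possible single-draw bound $q_G(\delta)$ satisfies
\[
c\,q_\Theta(C\delta)\leq q_G(\delta)\leq C\,q_\Theta(c\delta^2).
\]
For small $\delta$, the confidence parameter $\log(1/\delta)$ changes only by a constant factor between the two sides. No moment of the loss has to be finite.

\section{Examples}
\emph{Mean estimation.} Let $Z\sim\mathcal N(a,\sigma^2)$ and let $W$ be the sample mean, as in~\cite{ATR}. We use the untruncated loss $(w-z)^2$, for which $W$ is an exact minimizer. The mutual and power informations between $W$ and $S$ are infinite. The CMI takes its maximal value $n\log2$, because the $2^n$ possible means are almost surely distinct. In contrast, $\E[\gen]=2\sigma^2/n$, so Theorem~\ref{th:mean} gives $\E J_0\asymp\sigma^2/n$.

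\emph{Convex learning.} For $1$-Lipschitz convex losses on the Euclidean unit ball, ERM with $r(w)=|w|_2^2/\sqrt n$ has $\E[\gen]\lesssim n^{-1/2}$~\cite{SSSS}. Hence $\E J_0\lesssim n^{-1/2}$ in every dimension. CMI itself cannot certify this rate on all such problems~\cite{ADHLR}.

\emph{Separated hypotheses.} Let $\ell\in[0,1]$ and let the algorithm be a deterministic regularized ERM. Condition on a supersample for which any two distinct possible outputs satisfy $|\Delta(w)-\Delta(v)|_2^2\geq\kappa/n$, where $0<\kappa\leq4$. Here $\iota=-\log\nu(\{W\})\leq n$. We have $j_\tau(W)\leq\min\{\iota,4/(n\tau^2)\}$. If $\iota\geq1$, then at $\tau=2/\sqrt{n\iota}$ no coordinate is truncated, and $j_\tau(W)\geq\kappa\iota/4-\log2$. Therefore
\[
\frac\kappa2\sqrt{\frac\iota n}-\frac2{\sqrt n}\leq J_0\leq4\sqrt{\frac\iota n}.
\]
By Theorem~\ref{th:main}, $\sqrt n\|G\|_m+\sqrt m$ and $\|\sqrt\iota\|_m+\sqrt m$ agree up to factors depending only on $\kappa$. This is an analogue of the result of Russo and Zou for all moments, with no independence between hypotheses and no Gaussian assumption. It also explains the special role of the second moment in~\cite{ATR}. The $m$-th moment is governed by $\E\iota^{m/2}$, which is a mutual information when $m=2$.

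\section{Conclusion}
For regularized ERM and the Gibbs algorithm, an integrated information density and an explicit Rademacher term determine every $L^m$ norm of the generalization gap up to universal constants. The lower bounds concern the loss used for training, and they do not cover general early-stopped iterative methods. We have not addressed how to estimate $J_T$ efficiently.

\begin{thebibliography}{99}
\bibitem{ATR} G. Aminian, L. Toni, and M. R. D. Rodrigues, ``Information-theoretic bounds on the moments of the generalization error of learning algorithms,'' in \emph{ISIT}, 2021.
\bibitem{RZ} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
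\bibitem{SZ} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{EGI} A. R. Esposito, M. Gastpar, and I. Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{HD} F. Hellstr\"om and G. Durisi, ``Generalization bounds via information density and conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{AB} J.-Y. Audibert and O. Bousquet, ``Combining PAC-Bayesian and generic chaining bounds,'' \emph{JMLR}, vol. 8, 2007.
\bibitem{AAV} A. Asadi, E. Abbe, and S. Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{NeurIPS}, 2018.
\bibitem{CR} Y. Chu and M. Raginsky, ``A unified framework for information-theoretic generalization bounds,'' in \emph{NeurIPS}, 2023.
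\bibitem{LX} S. Li and Y. Xu, ``Pointwise generalization in deep neural networks,'' arXiv:2605.18598, 2026.
\bibitem{SGRS} M. Sefidgaran, A. Gohari, G. Richard, and U. \c{S}im\c{s}ekli, ``Rate-distortion theoretic generalization bounds for stochastic learning algorithms,'' in \emph{COLT}, 2022.
\bibitem{ABTRW} G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues, and G. Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in \emph{NeurIPS}, 2021.
\bibitem{HMRD} M. Haghifam, S. Moran, D. M. Roy, and G. K. Dziugaite, ``Understanding generalization via leave-one-out conditional mutual information,'' in \emph{ISIT}, 2022.
\bibitem{WM} Z. Wang and Y. Mao, ``Tighter information-theoretic generalization bounds from supersamples,'' in \emph{ICML}, 2023.
\bibitem{Tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer, 2021.
\bibitem{BL} W. Bednorz and R. Lata{\l}a, ``On the boundedness of Bernoulli processes,'' \emph{Ann. Math.}, vol. 180, 2014.
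\bibitem{Liu} J. Liu, ``Simple and sharp generalization bounds via lifting,'' preprint, 2025.
\bibitem{LZ} J. Liu and I. Zadik, ``A Bayesian proof of the Bernoulli theorem,'' preprint, 2026.
\bibitem{Zad} I. Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy, ``A remark on the majorizing measures theorem for general processes,'' arXiv:2606.03973, 2026.
\bibitem{HWW} X. Hu, H. Wang, and X. Wu, ``Majorizing measures for canonical processes with log-concave tails,'' arXiv:2609.13959, 2026.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, ``Learnability, stability and uniform convergence,'' \emph{JMLR}, vol. 11, 2010.
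\bibitem{ADHLR} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' in \emph{ICML}, 2024.
\bibitem{MS} S. J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 109, 1990.
\bibitem{CN} F. Chyzak and F. Nielsen, ``A closed-form formula for the Kullback--Leibler divergence between Cauchy distributions,'' arXiv:1905.10965, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\end{thebibliography}

\appendices

\section{Preliminaries}
Throughout the appendices we condition on $\tilde Z$. The unconditional statements follow by averaging, after taking $m$-th powers for the moment bounds and using Jensen's inequality for~\eqref{eq:tailup}. In vector expressions we write $w$ for $\Delta(w)$. Put $X_a=\langle\eps,a\rangle$, so that $G=X_W$. We use the Donsker--Varadhan (DV) inequality
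\[
\E_Qf\leq D_{KL}(Q\|P)+\log\E_Pe^f .
\]

We have $d_\tau(a+b)\leq2d_\tau(a)+2d_\tau(b)$. By \eqref{eq:j}, $j_\tau$ is non-increasing in $\tau$, and for $\lambda\geq1$,
\begin{equation}\label{eq:scale}
j_{\tau/\lambda}\leq\lambda^2j_\tau,\qquad J_{T/\lambda}\leq\lambda J_T .
\end{equation}
Also, $\min(j_\tau(w),1)\leq2(1-e^{-j_\tau(w)})$, which is at most $2\E_{V\sim\nu}\min(1,|w-V|_2^2/\tau^2)$. Integration gives
\begin{equation}\label{eq:circ}
J_T(w)\leq J_T^\circ(w)+4\E_{V\sim\nu}|w-V|_2 .
\end{equation}

Let $H_\tau(a)=\sum_i\min(|a_i|,a_i^2/\tau)$. Checking each coordinate gives, for $\lambda\geq1$,
\begin{equation}\label{eq:H}
\begin{gathered}
\tau d_\tau\leq H_\tau\leq H_{\tau/\lambda}\leq\lambda H_\tau,\\
\int_\tau^\infty d_y(a)\,dy\leq2H_\tau(a).
\end{gathered}
\end{equation}
For $u>0$ and $a\neq0$, let $s_u(a)$ be the unique $s>0$ with $H_s(a)=us$. Put $s_u(0)=0$.

Montgomery-Smith~\cite{MS} proved that there is a universal $C_0\geq1$ such that, for all $a\neq0$ and $u>0$,
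\[
\Prob\big(X_a>K(a,u)/C_0\big)\geq e^{-C_0u}/C_0,
\]
where $K(a,u)=\inf_{a=a'+a''}(|a'|_1+\sqrt u|a''|_2)$. Let $\clip_s$ truncate each coordinate to $[-s,s]$. For $s=s_u(a)$, the vector $b=\clip_s(a)/s$ has coordinates in $[-1,1]$, $|b|_2^2\leq u$ and $\langle a,b\rangle=us$. Hence $K(a,u)\geq us$, and
\begin{equation}\label{eq:MS}
\Prob\big(X_a>us_u(a)/C_0\big)\geq e^{-C_0u}/C_0 .
\end{equation}
In particular, for $m\geq1$,
\begin{equation}\label{eq:sR}
m\|s_m(W)\|_m\lesssim\|R\|_m .
\end{equation}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
For $k\in\mathbb Z$, let $\tau_k=2^kT$ if $T>0$, and $\tau_k=2^k$ if $T=0$.

\begin{lemma}\label{lem:chain}
Let $b<t$ be integers and $w,v_b,\dots,v_t\in\mathbb R^n$. Put $D_k=d_{\tau_k}(w-v_k)$, $h_k=\clip_{3\tau_k}(v_k-v_{k+1})$ and $f=\clip_{\tau_b}(w-v_b)$. Then $|h_k|_2^2\leq9\tau_k^2(D_k+D_{k+1})$, $|f|_2^2=\tau_b^2D_b$, and
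\[
\Big|w-v_t-\sum_{k=b}^{t-1}h_k-f\Big|_1\leq H_{\tau_t}(w-v_t)+9\sum_{k=b}^t\tau_kD_k .
\]
\end{lemma}
\begin{proof}
The first two claims hold coordinatewise. For the third, fix a coordinate $i$. If $|w_i-v_{k,i}|\leq\tau_k$ for all $k$, nothing is clipped and the residual is zero. Otherwise, let $k$ be the largest index at which this fails. The coordinate then contributes $1$ to $D_k$. If $k<t$, the levels above $k$ telescope, and the residual is at most $\tau_{k+1}+\sum_{l\leq k}3\tau_l+\tau_b\leq9\tau_k$. If $k=t$, it is at most $|w_i-v_{t,i}|+4\tau_t$, and the first term is the contribution of $i$ to $H_{\tau_t}(w-v_t)$.
\end{proof}

\emph{Priors.} Define $\Pi_k(v)=v$ if $s_m(v)>\tau_k$, and $\Pi_k(v)=0$ otherwise. Let $\nu_k$ be the equal mixture of the point mass at $0\in\mathbb R^n$ and the image of $\nu$ under $\Pi_k$. For $(v,v')\sim\nu_k\otimes\nu_{k+1}$ and $h=\clip_{3\tau_k}(v-v')$, put
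\begin{equation}\label{eq:Xi}
\Xi_k(\eps)=\E_{v,v'}\exp\Big(\frac{X_h}{\tau_k}-\frac{|h|_2^2}{2\tau_k^2}\Big).
\end{equation}
For fixed $h$, the exponential has mean at most one over $\eps$. Let $\Xi_k'$ be the contribution of $\{h\neq0\}$ to \eqref{eq:Xi}. Then $\E\Xi_k'\leq a_k:=\nu(s_m>\tau_k)$. With $y_k=(\log\Xi_k')_+$, we get
\begin{equation}\label{eq:y}
\log\Xi_k\leq\log2+y_k,\qquad\Prob(y_k>y)\leq a_ke^{-y}
\end{equation}
for all $y\geq0$.

\emph{Chaining.} Fix $w$ with $s=s_m(w)>T$, and let $t$ be the least integer with $\tau_t\geq s$. Take $b=0$ if $T>0$, and any $b<t$ otherwise. For $b\leq k<t$, draw $V_k$ independently from the minimizer in \eqref{eq:j} at resolution $\tau_k$, and put $v_k=\Pi_k(V_k)$. Put $v_t=0$.

Let $K_k$ be the KL divergence of the law of $v_k$ from $\nu_k$. If $s_m(V_k)\leq\tau_k$, then $d_{\tau_k}(V_k)\leq m$. Consequently,
\[
K_k+\E D_k\leq2j_{\tau_k}(w)+3m\qquad(b\leq k<t).
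\]
At the top, $K_t+D_t\leq2m$ and $H_{\tau_t}(w)\leq ms$. For every fixed $\eps$, DV gives
\begin{equation}\label{eq:link}
\E X_{h_k}\leq\tau_k(K_k+K_{k+1}+\log\Xi_k)+\frac{\E|h_k|_2^2}{2\tau_k},
\end{equation}
where the expectations are over the $V_k$. By \eqref{eq:scale},
\begin{equation}\label{eq:dyadic}
\tau_kj_{\tau_k}(w)\leq4\int_{\tau_k}^{\tau_{k+1}}j_\tau(w)\,d\tau .
\end{equation}
Let $\bar f=\bar f(w)$ be the mean of $f$, so that $|\bar f|_2^2\leq\tau_b^2\E D_b$. Average Lemma~\ref{lem:chain} over the $V_k$, and use \eqref{eq:y}--\eqref{eq:dyadic} and $\tau_t<2s$. This gives
\begin{align}
X_w\leq{}&C\big(J_T^\circ(w)+ms\big)+\sum_{k:\tau_k<s}\tau_ky_k\nonumber\\
&+X_{\bar f}-\frac{|\bar f|_2^2}{2\tau_b}.\label{eq:pre}
\end{align}

\emph{The last link.} If $T=0$, let $b\to-\infty$. The second line of \eqref{eq:pre} is at most $n\tau_b$ and disappears.

Suppose $T>0$. If $0<s\leq T$, then \eqref{eq:pre} also holds with $\bar f=\clip_s(w)$ and $s$ in place of $\tau_b$, because $|w-\bar f|_1\leq ms$ and $|\bar f|_2^2\leq ms^2$. In both cases, put $\sigma=\min(s,T)$ and, at $w=W$,
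\[
y_*=\Big(\frac{X_{\bar f}}\sigma-\frac{|\bar f|_2^2}{2\sigma^2}-\iota\Big)_+ .
\]
Given $W$, the signs have density $e^\iota$ with respect to the uniform law. Hence $\Prob(y_*>y\,|\,W)\leq e^{-y}$. Put $y_*=0$ if $T=0$ or $s=0$. In all cases, with $s=s_m(W)$,
\begin{equation}\label{eq:point}
G\leq C(J_T^\circ+ms)+T\iota_++sy_*+\sum_{k:\tau_k<s}\tau_ky_k .
\end{equation}

\emph{Moments.} The conditional tail bound gives $\|sy_*\|_m\leq m\|s\|_m$. The last sum in \eqref{eq:point} is at most $4\sqrt{sU}$, where $U=\sup_k\tau_ky_k^2$. By \eqref{eq:y},
\[
\E U^m\leq(2m)^{2m}\sum_k\tau_k^ma_k\leq2(2m)^{2m}\E s^m .
\]
The Cauchy--Schwarz inequality gives $\|\sqrt{sU}\|_m\lesssim m\|s\|_m$. Replacing $\eps$ by $-\eps$ bounds $-G$ in the same way, with the same term $T\iota_+$. Now apply~\eqref{eq:sR}.\hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
For a probability measure $Q$ on $\mathcal W$, let
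\[
\Lambda_Q(f)=T\log\int e^{f(w)/T}Q(dw),
\]
read as the essential supremum when $T=0$. Write $j_\tau^Q$ and $J_T^Q$ for the quantities defined with $Q$ in place of $\nu$, and put $\nu_B=\nu(\cdot\,|\,B)$.

\subsection{Consequences of optimality}
\begin{lemma}\label{lem:pot}
There are real functions $M(\eps)$ and $\phi(w)$ such that $M(\eps)+M(-\eps)\geq0$ and the following hold.
\begin{enumerate}
\item[(a)] For ERM, $\phi\geq0$ and $X_w\leq M+\phi(w)$, with equality at $w=W$.
\item[(b)] For Gibbs, $dP_{W|S}/d\nu=e^{(X_w-M-\phi(w))/T}$. This density has mean one over $\eps$ for every $w$, and $\phi\geq-\E M$.
\item[(c)] If $\nu(B)>0$, then
\[
\Lambda_{\nu_B}(X-\phi)\leq M-T\log\nu(B).
\]
\item[(d)] If $\|G\|_m\leq N<\infty$, then
\[
\begin{gathered}
\|M_\pm\|_m\leq N,\quad\|\phi(W)_+\|_m\leq2N,\quad\|R\|_m\leq8N,\\
\big\||W|_2\big\|_m\leq12N,\quad T\|\iota_+\|_m\leq3N .
\end{gathered}
\]
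\end{enumerate}
\end{lemma}
\begin{proof}
We have $L_E(w,S)=\bar L(w)-X_w/2$, where $\bar L$ is the average loss on the supersample.

ERM maximizes $X_w-\phi(w)$ for $\phi=2(\bar L+r)$ plus a constant. Let $M$ be the maximum. Then $M(\eps)+M(-\eps)\geq-2\phi(w)$ for every $w$. Thus $\phi$ is bounded below, and we choose the constant so that $\inf\phi=0$.

For Gibbs, let $\tilde\rho$ be the probability measure proportional to $e^{-\beta\bar L}\rho$. Put $M=\Lambda_{\tilde\rho}(X)$, which is finite because $\ell\geq0$, and $\phi(w)=T\log\E_\eps e^{(X_w-M)/T}$. Cauchy--Schwarz gives $M(\eps)+M(-\eps)\geq0$. We have $d\nu/d\tilde\rho=e^{\phi/T}$, and Jensen's inequality gives $\phi\geq-\E M$. This proves (a) and (b), and (c) follows from them.

For (d), in both cases
\[
M\leq\E[G\,|\,\eps],\qquad\phi(W)\leq\E[G-M\,|\,W].
\]
For Gibbs, these express the non-negativity of $D_{KL}(P_{W|S}\|\tilde\rho)$ and of $\E[\iota\,|\,W]$. Together with $M_-(\eps)\leq M_+(-\eps)$, they give the bounds on $M$ and $\phi$.

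On the set $\{X_w>M+\phi(w)\}$, the joint law of $(W,\eps)$ dominates the product of its marginals. For ERM this set is empty. Therefore
\[
\Prob(R>y)\leq\Prob(G>y)+\Prob\big(M(\eps')+\phi(W)>y\big).
\]
So $\|R_+\|_m\leq4N$, and $R$ is symmetric. Khintchine's inequality $|a|_2\leq\sqrt2\,\E|X_a|$ gives the bound on $|W|_2$. Finally, (b) gives $T\iota\leq G-M+\E M$.
\end{proof}

We can now prove the upper bound in \eqref{eq:main}. For ERM it is Theorem~\ref{th:upper}. For Gibbs we may assume $\|R\|_m<\infty$. Then $N=\|G\|_m$ is finite, by Khintchine's inequality and $|G|\leq\sqrt n|W|_2$. Apply Theorem~\ref{th:upper} with $T/6$ in place of $T$. By \eqref{eq:scale} and (d),
\[
N\leq C(6\|J_T\|_m+\|R\|_m)+N/2,
\]
which is the claim.

\subsection{A lower bound on average}
\begin{lemma}\label{lem:scalar}
Let $\theta$ be a bounded real random variable, and let $\xi$ be an independent standard Cauchy variable. For every $\tau>0$ and $\sigma:\mathbb R\to[-1,1]$,
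\[
\E\big[|\xi|-\xi\,\sigma(\theta+\tau\xi)\big]\geq\frac1\pi I(\theta;\theta+\tau\xi/2).
\]
\end{lemma}
\begin{proof}
By scaling, take $\tau=1$. The integrand is non-negative. Integrating first over $\theta$ at fixed $y=\theta+\xi$ shows that the left side is minimized by $\sigma=\sgn\gamma$, where
\[
\gamma(y)=\E\frac{y-\theta}{1+(y-\theta)^2}.
\]
This function is real-analytic, negative to the left of the support of $\theta$ and positive to its right. So it changes sign at finitely many points $a_0<b_1<a_1<\dots<b_k<a_k$, and almost everywhere
\[
\sigma(y)=\sum_{l=0}^k\sgn(y-a_l)-\sum_{l=1}^k\sgn(y-b_l).
\]
For the rule $\sgn(y-a)$, the expected loss given $\theta$ equals $\pi^{-1}\log(1+(\theta-a)^2)$. The loss is affine in $\sigma$, so our rule has conditional expected loss $-\pi^{-1}\log|F(\theta+\mathrm i)|^2$, where
\[
F(z)=\frac{\prod_{l=1}^k(z-b_l)}{\prod_{l=0}^k(z-a_l)}=\sum_{l=0}^k\frac{q_l}{z-a_l}.
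\]
The residues $q_l$ are positive by interlacing. They sum to one because $zF(z)\to1$ at infinity. (This is the classical Markov--Krein correspondence.) By convexity,
\[
|F(\theta+\mathrm i)|^2\leq\sum_l\frac{q_l}{1+(\theta-a_l)^2}.
\]
Let $P_a$ be the law of $a+\xi/2$. By~\cite{CN}, $D_{KL}(P_\theta\|P_a)=\log(1+(\theta-a)^2)$. Hence $-\log|F(\theta+\mathrm i)|^2$ is at least
\[
\min_{q'}\Big\{D_{KL}(q'\|q)+\sum_lq_l'D_{KL}(P_\theta\|P_{a_l})\Big\},
\]
where $q'$ ranges over probability vectors. By data processing, this is at least $D_{KL}(P_\theta\|\sum_lq_lP_{a_l})$. The mean of the latter is at least $I(\theta;\theta+\xi/2)$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $T\geq0$. Suppose that $|w|_2$ and a function $\varphi(w)$ are bounded $Q$-almost surely. Then
\[
\E_QJ_T^Q\lesssim\E_\eps\Lambda_Q(X-\varphi)+\E_Q\varphi .
\]
\end{lemma}
\begin{proof}
We may assume $T>0$. The case $T=0$ follows by letting $T\downarrow0$, since $\Lambda_Q$ never exceeds the essential supremum.

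Let $\theta\sim Q$, and let $\xi$ be an independent vector of independent standard Cauchy variables. Put $Y=\theta+\tau\xi$ and $I(\tau)=I(\theta;Y)$. The function $I$ is non-increasing, because the Cauchy law is stable. It is finite and $O(\tau^{-2})$ by the KL formula above. Define
\[
\psi_\tau(w)=\tau|\xi|_1-|Y-w|_1,\quad g(\tau)=\E\Lambda_Q(\psi_\tau-\varphi).
\]
We have $|\psi_\tau(w)|\leq|\theta-w|_1$, and $\psi_\tau(w)\to\langle\sgn\xi,w-\theta\rangle$ as $\tau\to\infty$. Thus $g(\infty)=\E_\eps\Lambda_Q(X-\varphi)$.

\emph{Step 1: the derivative of $g$.} Almost everywhere,
\[
\partial_\tau\psi_\tau(w)=\sum_i\big(|\xi_i|-\xi_i\sgn(Y_i-w_i)\big).
\]
This lies in $[0,2|\theta-w|_1/\tau]$. So $g$ is locally Lipschitz, and for almost every $\tau$,
\[
g'(\tau)=\sum_i\E\big[|\xi_i|-\xi_i\sigma_i(Y)\big].
\]
Here $\sigma_i(Y)$ is the mean of $\sgn(Y_i-w_i)$ under the law proportional to $e^{-(|Y-w|_1+\varphi(w))/T}Q(dw)$. It depends on $(\theta,\xi)$ only through $Y$.

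Let $Y'=\theta+\tau\xi'/2$, with $\xi'$ an independent copy of $\xi$. Apply Lemma~\ref{lem:scalar} conditionally on $Y_{-i}=(Y_l)_{l\neq i}$. This gives
\begin{align*}
\pi g'(\tau)&\geq\sum_iI(\theta_i;Y_i'\,|\,Y_{-i})\geq\sum_iI(\theta_i;Y_i'\,|\,Y)\\
&\geq I(\theta;Y'\,|\,Y)\geq I(\tau/2)-I(\tau).
\end{align*}
The second inequality holds because conditioning reduces the differential entropy of $Y_i'$, and the third by subadditivity of entropy. Integrate over $[\pi T,\infty)$ and use the monotonicity of $I$:
\begin{equation}\label{eq:area}
g(\infty)-g(\pi T)\geq\frac1\pi\int_{\pi T}^\infty I(\tau)\,d\tau+TI(\pi T).
\end{equation}

\emph{Step 2: the boundary term.} Draw $\theta'$ from the posterior law of $\theta$ given $Y$, conditionally independently of $\theta$. The variable $\psi_\tau(\theta')=|Y-\theta|_1-|Y-\theta'|_1$ is bounded, and it has mean zero by exchangeability. DV with this posterior gives
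\[
g(\tau)\geq-\E_Q\varphi-TI(\tau).
\]
Combining this with \eqref{eq:area},
\begin{equation}\label{eq:intI}
\frac1\pi\int_{\pi T}^\infty I(\tau)\,d\tau\leq g(\infty)+\E_Q\varphi .
\end{equation}

\emph{Step 3: comparison with $j_\tau^Q$.} Let $p$ be the standard Cauchy density, and let $\chi(a)=-\log\int\sqrt{p(y)p(y-a)}\,dy$. Then $\chi(a)\geq c\min(1,a^2)$, because $\chi$ is continuous, positive away from zero, has $\chi''(0)>0$, and tends to infinity with $|a|$. Consider
\[
\frac12\log\frac{p(Y|\theta')}{p(Y|\theta)}+\sum_i\chi\Big(\frac{\theta_i-\theta_i'}\tau\Big),
\]
where $p(y|\theta)$ is the channel density. Its exponential has mean one under $P_{\theta,Y}\otimes Q$. Under the actual law, the first term is bounded and has mean zero. DV therefore gives
\[
c\,\E d_\tau(\theta-\theta')\leq I(\theta';\theta,Y)=I(\tau).
\]
Using $P_{\theta'|\theta}$ in the variational formula \eqref{eq:j},
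\[
\E_Qj_\tau^Q\leq I(\theta;\theta')+\E d_\tau(\theta-\theta')\lesssim I(\tau).
\]
The lemma follows from \eqref{eq:intI} and $J_T^Q\leq\pi J_{\pi T}^Q$.
\end{proof}

\subsection{From averages to individual hypotheses}
\begin{lemma}\label{lem:local}
Let $x>0$, $u\geq1$ and
\[
A=\{w:\phi(w)\leq x,\ |w|_2\leq x\}.
\]
If $\Prob(M>x)\leq e^{-u}$ and $\nu(A)\geq1/2$, then
\[
\nu\{w\in A:J_T^\circ(w)>Cx\}\leq e^{-2u}.
\]
\end{lemma}
\begin{proof}
Put $\tau_*=\max(T,x/u)$ and $v=x/\tau_*$. We first show that
\begin{equation}\label{eq:HA}
H_{\tau_*}(w)\lesssim x\qquad(w\in A).
\end{equation}
If $v\leq2\log(2C_0)$, this follows from $H_{\tau_*}(w)\leq|w|_2^2/\tau_*\leq vx$. Otherwise, Lemma~\ref{lem:pot}(a),(b) give
\begin{align*}
\Prob(X_w>3x)&\leq\Prob(M>x)+\Prob(X_w-M-\phi(w)>x)\\
&\leq e^{-u}+e^{-x/T}\leq2e^{-v}<e^{-v/2}/C_0,
\end{align*}
where $e^{-x/T}=0$ if $T=0$. Apply \eqref{eq:MS} with $u'=v/(2C_0)$. For $w\neq0$ and $s=s_{u'}(w)$, it yields $H_s(w)=u's\leq3C_0x$. Thus $s\leq6C_0^2\tau_*$, and \eqref{eq:H} gives~\eqref{eq:HA}.

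\emph{Coarse resolutions.} Taking $Q=\nu_A$ in \eqref{eq:j} gives
\[
(j_\tau(w)-1)_+\leq2d_\tau(w)+2\E_{V\sim\nu_A}d_\tau(V).
\]
By \eqref{eq:H} and \eqref{eq:HA}, the integral of the left side over $[\tau_*,\infty)$ is at most $Cx$ for every $w\in A$. This finishes the proof if $\tau_*=T$.

\emph{Fine resolutions.} Suppose $\tau_*=x/u>T$. Let
\[
B=\Big\{w\in A:\int_T^{\tau_*}j_\tau(w)\,d\tau>C_1x\Big\},
\]
and assume that $\nu(B)>e^{-2u}$. By Lemma~\ref{lem:pot}(c),
\[
\Lambda_{\nu_B}(X)\leq M+x+2uT\leq M+3x .
\]
This is at most $4x$ with probability at least $1/2$. As a function of $\eps\in\mathbb R^n$, $\Lambda_{\nu_B}(X)$ is convex and $x$-Lipschitz. Such a function of independent signs has variance at most $4x^2$, by the convex Poincar\'e inequality~\cite[Ch.~3]{BLM}. Chebyshev's inequality then gives $\E\Lambda_{\nu_B}(X)\lesssim x$.

Since $\nu\geq\nu(B)\nu_B$, we have $j_\tau\leq j_\tau^{\nu_B}+2u$. Lemma~\ref{lem:cauchy} with $Q=\nu_B$ and $\varphi=0$ gives
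\[
C_1x\leq\E_{\nu_B}J_T^{\nu_B}+2u\tau_*\leq Cx .
\]
This is a contradiction if $C_1$ is a large enough universal constant.
\end{proof}

\subsection{Completion of the lower bound}
Let $\|G\|_m\leq N$ with $0<N<\infty$. Put $U=\max(\phi(W)_+,|W|_2)$. Lemma~\ref{lem:pot}(d) gives $\|R\|_m\leq8N$ and $\|U\|_m\leq14N$. For $x\geq28N$, Markov's inequality verifies the hypotheses of Lemma~\ref{lem:local} with $u=m\log(x/N)$. Thus
\[
\Prob(J_T^\circ>Cx)\leq\Prob(U>x)+(N/x)^{2m}.
\]
Integrating against $mx^{m-1}dx$,
\[
\E(J_T^\circ/C)^m\leq(28N)^m+(14N)^m+N^m .
\]
Together with \eqref{eq:circ}, this gives $\|J_T\|_m\lesssim N$.\hfill$\square$

\section{Proof of Theorem~\ref{th:mean}}\label{app:mean}
The assumptions make $G$ integrable, with the same unconditional mean as $\gen$. Condition on $\tilde Z$. By Lemma~\ref{lem:pot}, $|W|_2$ and $\phi(W)$ are integrable, and
\begin{equation}\label{eq:identity}
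\E G-T\E\iota=\E M+\E\phi(W)\geq0 .
\end{equation}
For ERM, the last inequality follows by averaging $X_w\leq M+\phi(w)$ over $\eps$.

For the lower bound, let $B=\{w:|w|_2\leq K,\ |\phi(w)|\leq K\}$. Lemmas~\ref{lem:cauchy} and~\ref{lem:pot}(c) give
\[
c\,\E_{\nu_B}J_T^{\nu_B}\leq\E M+\E_{\nu_B}\phi-T\log\nu(B).
\]
As $K\to\infty$, $j_\tau^{\nu_B}\to j_\tau$ pointwise. Fatou's lemma, \eqref{eq:identity} and $\E\iota\geq0$ give $c\,\E J_T\leq\E G$.

For the upper bound, repeat the chaining of Appendix~\ref{app:upper} with an arbitrary cutoff $T'\geq0$ and three changes. Use the prior $\nu$ at every level, take $v_k=V_k$ for $k<t$, and use a fixed top level $t$ with $v_t\sim\nu$ independent of everything else.

Then $\E X_{v_t}=0$, $K_t=0$ and $\E\log\Xi_k\leq0$. For fixed $w$ and $k<t$, we have $K_k+\E D_k=j_{\tau_k}(w)$. If $T'>0$, DV bounds the mean of the last link by $T'(\E\iota+\E D_b/2)$. If $T'=0$, that link vanishes as $b\to-\infty$. Lemma~\ref{lem:chain}, \eqref{eq:H}, \eqref{eq:link} and \eqref{eq:dyadic} give
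\[
\E G\leq C\,\E J_{T'}+T'\E\iota+C\,\E H_{\tau_t}(W-v_t).
\]
The last term tends to zero as $t\to\infty$, by dominated convergence. Take $T'=T/2$. By \eqref{eq:scale} and \eqref{eq:identity}, $\E G\leq2C\,\E J_T+\E G/2$.\hfill$\square$

\section{Proof of Theorem~\ref{th:tail}}\label{app:tail}
For \eqref{eq:tailup}, let $p>0$ be any upper bound on $\Prob(\Theta>x)$, and define $u$ by $e^{-C_0u}=\sqrt p$. We may assume $u\geq1$, since otherwise the claim is trivial for large $C$. Put $s_0=C_0x/u$. By \eqref{eq:MS},
\[
\Prob(s_u(W)>s_0)\leq C_0e^{C_0u}\,\Prob(R>x)\leq C_0\sqrt p .
\]
Use \eqref{eq:point} with $T=0$ and $m=u$. List the levels with $\tau_k<s_0$ in decreasing order. By \eqref{eq:y}, outside an event of probability at most $\sqrt p$, the $l$-th of them has $y_k\leq C_0u+l$ for every $l\geq1$. In that case,
\[
\sum_{k:\tau_k<s_0}\tau_ky_k\lesssim us_0\lesssim x .
\]
If also $J_0^\circ\leq x$ and $s_u(W)\leq s_0$, then \eqref{eq:point} gives $G\lesssim x$. The same argument applies to $-G$.

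For \eqref{eq:taillow}, let $p>0$ be any upper bound on $\Prob(G>x)$. We may assume $p\leq1/68$. By Lemma~\ref{lem:pot}(a), $M\leq G$, so $\Prob(M>x)\leq p$. Since $M(\eps)+M(-\eps)\geq0$, also $\Prob(M<-x)\leq p$. From $\phi(W)=G-M$ we get $\nu(\phi>2x)\leq2p$.

The variable $R$ is symmetric and $R\leq M(\eps')+\phi(W)$, so $\Prob(|R|>3x)\leq6p$. The Paley--Zygmund inequality gives $\Prob(|X_a|\geq|a|_2/2)\geq3/16$ for every $a$. Hence $\nu(|w|_2>6x)\leq32p$. Lemma~\ref{lem:local}, with $6x$ in place of $x$ and $u=\log(1/p)$, now gives
\[
\Prob(J_0^\circ>Cx)\leq34p+p^2 .
\]
Combining this with the bound on $R$ proves~\eqref{eq:taillow}.\hfill$\square$

\end{document}
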